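# Short Proofs for the Stable Null Space Property of the Weighted $\ell_r-\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Liu (2022) showed that a stable null space property (NSP) gives an error bound for the noiseless weighted $\ell_r-\ell_1$ minimization, and that this NSP holds when the restricted isometry constant $\delta_{2k}$ is small. We give short, self-contained proofs of both results, with no loss in the constants. The error bound follows from a condensed form of the classical cone argument. For the NSP, we apply the restricted isometry property (RIP) once, to an explicit pair of vectors, and use neither a partition into blocks nor a convex decomposition. For $0<r\le1$ and weight $0\le\alpha<1$, this proof needs only $\delta_{2k}<(1-\alpha)/\sqrt{2+2\alpha^2}$, a weaker condition that does not depend on $r$.

**Key words.** Compressed sensing; null space property; restricted isometry property; weighted $\ell_r-\ell_1$ minimization.

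## 1 Introduction

Compressed sensing seeks an approximately sparse signal $x\in\mathbb R^n$ from the data
$$b=\Phi x+e,$$
where $\Phi\in\mathbb R^{m\times n}$ and $e\in\mathbb R^m$ is noise. The weighted $\ell_r-\ell_1$ minimization of Zhou and Yu [2] estimates $x$ by a solution $\hat x$ of
$$\min_{z\in\mathbb R^n}\ \|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|\Phi z-b\|_2\le\epsilon. \tag{1.1}$$
Throughout, $r\in(0,1]$, $\alpha\in[0,1]$, $\epsilon\ge0$ and $\|z\|_r^r=\sum_i|z_i|^r$. Guarantees for (1.1) are commonly stated in terms of restricted isometry constants; see [1, 3].

**Definition 1.1.** ([4]) The constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that
$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2 \tag{1.2}$$
whenever $z$ has at most $s$ nonzero entries.

Huang and Liu [1] analyse (1.1) in two steps. Their Theorem 2.6, which they call their main theorem, derives an error bound from a stable NSP. Their Theorem 2.8, which takes more work, derives that NSP from the RIP.

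The proofs known to us that pass from the RIP to an NSP break the tail of a null vector into sparse pieces, in one of two ways. The first sorts the tail into blocks and sums estimates over the blocks, as in Candès [5] and Foucart and Lai [6]. This is the route of [1]. Its shortest form [7, Theorem 6.9] requires $\delta_{2k}<1/3$, which does not cover the range in [1]. The second writes the tail as a convex combination of sparse vectors, by an inductively proved lemma of Cai and Zhang [8] and Xu and Xu [9]. It reaches the sharp $\ell_1$ threshold $\delta_{2k}<1/\sqrt2$ [8], and it also underlies the recent work of R. Y. Zhang [10].

This paper reproves both steps. For the first, the gain is one of economy: a lemma, a proposition and a theorem become one short computation, and we claim no new idea. For the second, the method changes. Given a null vector $w$ with head $w_T$, we select the $k$ largest entries outside $T$ of the vector $(I-\Phi^\top\Phi)w_T$. They determine one sparse vector that can stand in for the whole tail. A single use of the RIP then finishes the proof.

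Section 2 treats the stable NSP. Section 3 extends the error bound to noisy data. The appendix contains the only lemma and the proof of the RIP theorem. No proof relies on a cited result.

**Notations:** Let $[n]=\{1,\dots,n\}$ and $k\in[n]$. For $T\subseteq[n]$, the vector $z_T$ is obtained from $z$ by setting the entries in $T^c=[n]\setminus T$ to zero. The null space of $\Phi$ is $\mathcal N(\Phi)$. The best $k$-term approximation error is $\sigma_k(x)_r=\min_{|T|\le k}\|x_{T^c}\|_r$. Since $(a+a')^r\le a^r+a'^r$ for $a,a'\ge0$, both $\|\cdot\|_r^r$ and $\|\cdot\|_1^r$ obey the triangle inequality, and $\|z\|_1^r\le\|z\|_r^r$.

## 2 Weighted $\ell_r-\ell_1$ Stable Null Space Property

**Definition 2.1.** ([1]) The matrix $\Phi$ has the weighted $\ell_r-\ell_1$ stable NSP of order $k$ with constant $\mu\in[0,1)$ if
$$\|w_T\|_r^r+\alpha\|w\|_1^r\le\mu\|w_{T^c}\|_r^r\qquad\text{for all }w\in\mathcal N(\Phi),\ |T|\le k. \tag{2.1}$$

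We begin with [1, Theorem 2.6].

**Theorem 2.2.** *Let $\Phi$ have the weighted $\ell_r-\ell_1$ stable NSP of order $k$ with constant $\mu$. If $\hat x$ solves (1.1) with $b=\Phi x$ and $\epsilon=0$, then*
$$\|x-\hat x\|_r\le\left(\frac{2(1+\mu)}{1-\mu}\right)^{1/r}\sigma_k(x)_r. \tag{2.2}$$

**Proof.** Let $T$ index $k$ largest entries of $x$ in absolute value, and put
$$w=\hat x-x,\qquad h=\|w_T\|_r^r+\alpha\|w\|_1^r,\qquad t=\|w_{T^c}\|_r^r.$$
As $x$ is feasible, $\|\hat x\|_r^r-\|x\|_r^r\le\alpha(\|\hat x\|_1^r-\|x\|_1^r)\le\alpha\|w\|_1^r$. The triangle inequality for $x_T+w_{T^c}=\hat x-w_T-x_{T^c}$ therefore gives
$$\|x_T\|_r^r+t\le\|x\|_r^r+h+\|x_{T^c}\|_r^r,$$
that is, $t-h\le2\sigma_k(x)_r^r$. Hence
$$(1-\mu)(t+h)=(1+\mu)(t-h)+2(h-\mu t)\le2(1+\mu)\sigma_k(x)_r^r+2(h-\mu t). \tag{2.3}$$
Now $h\le\mu t$ by (2.1), and $\|w\|_r^r\le t+h$. $\square$

**Remark 2.3.** This is a rearrangement of the classical cone argument; compare [7, Theorem 4.12]. The copy of [1] that we consulted displays the exponent $1/2$ in (2.2). Its Proposition 2.5 yields $1/r$, and the exponent $1/2$ would be false.

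To see this, take $r=1$, $\alpha=0$ and $n=2j>2k$. Let the all-ones vector $\mathbf 1$ span $\mathcal N(\Phi)$, so that $\mu=k/(n-k)$. If $x$ has $j$ ones and $j$ zeros, then $\hat x=x-\mathbf 1$ is a minimizer, and both sides of (2.2) equal $n$.

We next derive (2.1) from the RIP.

**Theorem 2.4.** *Let $\delta=\delta_{2k}<1/\sqrt2$. Then (2.1) holds with $\mu=\mu_*$, where*
$$\mu_*=\alpha+(1+\alpha)c,\qquad c=\frac{\delta}{\sqrt{1-\delta^2}}.$$
*In particular, $\Phi$ has the weighted $\ell_r-\ell_1$ stable NSP of order $k$ with constant $\mu_*<1$ whenever*
$$\delta_{2k}<\frac{1-\alpha}{\sqrt{2+2\alpha^2}}. \tag{2.4}$$

**Proof.** The proof is given in Appendix A. $\square$

This contains [1, Theorem 2.8], which we state with its original constant.

**Corollary 2.5.** *If $\delta=\delta_{2k}<1/\sqrt2$, then (2.1) holds with $\mu=\mu_0$, where*
$$\mu_0=\alpha+(1+\alpha)\left(\frac{(1+\sqrt2)\,\delta}{2(1-\delta)}\right)^r.$$
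*In particular, $\Phi$ has the weighted $\ell_r-\ell_1$ stable NSP of order $k$ with constant $\mu_0<1$ whenever $\alpha<1$ and*
$$\delta_{2k}<\frac{2}{2+(1+\sqrt2)\left(\frac{1+\alpha}{1-\alpha}\right)^{1/r}}. \tag{2.5}$$

**Proof.** Since $c<1$, we have $c\le c^r\le(\delta/(1-\delta))^r$, so $\mu_*\le\mu_0$. Condition (2.5) is the inequality $\mu_0<1$ solved for $\delta$, and it forces $\delta<2/(3+\sqrt2)<1/\sqrt2$. $\square$

**Remark 2.6.** The role of hypothesis (2.14) in [1] is to ensure $\mu_0<1$. Its displayed form in the copy we consulted differs from (2.5). That form also forces $\delta<2/(3+\sqrt2)$, so the first assertion of Corollary 2.5 covers it too.

Condition (2.4) can be much weaker than (2.5). For $\alpha=r=1/2$, the two bounds are about $0.316$ and $0.084$.

**Remark 2.7.** For $r=1$, the constant $\mu_*$ is attained by matrices of the type studied by Davies and Gribonval [11]. Let $0<\delta<1/\sqrt2$ with $k/\delta$ an integer. Let $w$ consist of $k$ ones, indexed by $T$, and $k(1+\delta)/\delta$ entries equal to $\sqrt{(1-\delta)/(1+\delta)}$. Then $\|w\|_2^2=k/\delta$, and the $2k$ largest squared entries sum to $2k/(1+\delta)$.

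Choose $\Phi$ with $\Phi^\top\Phi=(1+\delta)(I-ww^\top/\|w\|_2^2)$. Then $\Phi w=0$, and $\delta_{2k}=\delta$ by the Cauchy–Schwarz inequality. Also $\|w_T\|_1=c\|w_{T^c}\|_1$, so (2.1) is an equality for $\mu=\mu_*$.

## 3 Weighted $\ell_r-\ell_1$ Robust Null Space Property

Inequality (2.3) used only the feasibility of $x$ and the minimality of $\hat x$, so it also applies to noisy data.

**Definition 3.1.** The matrix $\Phi$ has the weighted $\ell_r-\ell_1$ robust NSP of order $k$, with constants $\mu\in[0,1)$, $\rho>0$ and exponent $p>0$, if
$$\|w_T\|_r^r+\alpha\|w\|_1^r\le\mu\|w_{T^c}\|_r^r+\rho\|\Phi w\|_2^p\qquad\text{for all }w\in\mathbb R^n,\ |T|\le k. \tag{3.1}$$

The choice $p=r$ makes (3.1) homogeneous. The choice $p=1$ gives the bound of [1, Theorem 3.3].

**Theorem 3.2.** *Let $\Phi$ satisfy Definition 3.1, and let $b=\Phi x+e$ with $\|e\|_2\le\eta\le\epsilon$. Every solution $\hat x$ of (1.1) satisfies*
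$$\|x-\hat x\|_r^r\le\frac{2(1+\mu)}{1-\mu}\,\sigma_k(x)_r^r+\frac{2\rho}{1-\mu}\,(\eta+\epsilon)^p.$$

**Proof.** The signal $x$ is feasible, so (2.3) holds. By (3.1), $h-\mu t\le\rho\|\Phi w\|_2^p\le\rho(\eta+\epsilon)^p$. Substitute this in (2.3) and use $\|w\|_r^r\le t+h$. $\square$

## Appendix A

We use the RIP in a standard bilinear form; see [7, Lemma 6.16].

**Lemma A.1.** *If $u$ and $z$ are supported in a common set of at most $2k$ indices, then*
$$\langle(I-\Phi^\top\Phi)u,z\rangle\le\delta_{2k}\|u\|_2\|z\|_2.$$

**Proof.** The principal submatrix of $I-\Phi^\top\Phi$ on that set is symmetric. By (1.2), its eigenvalues lie in $[-\delta_{2k},\delta_{2k}]$. $\square$

**Proof of Theorem 2.4.** Let $0\ne w\in\mathcal N(\Phi)$. Since $\delta<1$, this forces $n>2k$. The worst case of (2.1) occurs when $T$ indexes $k$ largest entries of $w$ in absolute value, so fix such a $T$. Scale $w$ so that $\|w_T\|_2^2=k$, and put
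$$\theta=\max\{1,\ \|w_{T^c}\|_r^r/k\}.$$
Then $\|w_T\|_r^r\le k$ by Hölder's inequality. For $i\notin T$ we have $|w_i|\le1\le\theta$, and so $\|w_{T^c}\|_1\le\|w_{T^c}\|_r^r\le k\theta$.

Let $g=(I-\Phi^\top\Phi)w_T$. Let $S\subseteq T^c$ index $k$ largest values of $|g_i|$ outside $T$, and set $v=\theta\operatorname{sgn}(g_S)$, with $\operatorname{sgn}0=0$. Replacing the tail $w_{T^c}$ by $v$ cannot decrease the inner product with $g$. Indeed, with $\lambda=\min_{i\in S}|g_i|$,
$$\langle g,w_{T^c}\rangle\le\lambda\|w_{T^c}\|_1+\sum_{i\in S}(|g_i|-\lambda)|w_i|\le\theta\sum_{i\in S}|g_i|=\langle g,v\rangle. \tag{A.1}$$
Using in turn $\Phi w=0$, (A.1) and Lemma A.1 on $T\cup S$, we obtain
$$k=\langle g,w\rangle\le\langle g,w_T+v\rangle\le\delta\|w_T\|_2\|w_T+v\|_2\le\delta k\sqrt{1+\theta^2}. \tag{A.2}$$
Thus $c\theta\ge1$. Since $c<1$, we get $\theta>1$, so $k\theta=\|w_{T^c}\|_r^r$ and
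$$\|w_T\|_r^r\le k\le ck\theta=c\|w_{T^c}\|_r^r.$$
Consequently $\|w\|_1^r\le\|w\|_r^r\le(1+c)\|w_{T^c}\|_r^r$, and (2.1) holds with $\mu=c+\alpha(1+c)=\mu_*$. Finally, $\mu_*<1$ means $c<(1-\alpha)/(1+\alpha)$, which is (2.4). $\square$

**Remark A.2.** The proof in [1] needs a block partition, a sum of cross terms, a completion of squares and a comparison of consecutive blocks. The proof in [8] needs an inductive convex decomposition and a quadratic identity with tuned parameters. Here (A.1) and (A.2) replace these steps.

Several ingredients are known. For $r=1$ and $\alpha=0$, the threshold $1/\sqrt2$ is due to Cai and Zhang [8], and the constant $c$ appears in [10]. That an $\ell_1$ null space constant carries over to $\|\cdot\|_r^r$ goes back to Gribonval and Nielsen [12]. Inequality (A.1) is the familiar variational description of the sum of the $k$ largest entries, and it is the dual counterpart of the decomposition lemma in [8, 9]. Our contribution is to apply it to $g$, so that no decomposition has to be constructed. We have not seen this argument elsewhere.
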